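# The Price of Coarse Scores in Discrete Diffusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** At noise level $\sigma\to0$, uniform diffusion scores that are correct up to a factor $o(\sigma^{-1/2})$ identify the single-token edits that lead toward the data support. We ask how many forward passes such a coarse model needs to produce one valid string, and whether the exponent $1/2$ matters for this task. For length $H$, vocabulary size $K$ and an arbitrary support, we find two sharp thresholds. Below distortion $\sigma^{-1/2}$, a bisection sampler needs only $O(\sqrt{H\log K}\log H)$ passes. Over polynomial vocabularies this is optimal up to logarithms, even if each pass reveals exact distances to the support. At distortion $\sigma^{-1/2}$ generation remains possible, but its cost jumps to $\widetilde\Theta(HK)$. It becomes impossible at $\sigma^{-1}$. Masked diffusion has no such thresholds and needs $\Theta(H)$ passes at any finite distortion.

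## 1 Introduction

Discrete diffusion models (Austin et al., 2021) score every single-token edit of a string in one forward pass. Müller et al. (2026) showed that, for uniform corruption at low noise, the score of an edit has order $\sigma^{-1}$, $1$ or $\sigma$ according to whether it decreases, preserves or increases the Hamming distance to the support $D$. Data frequencies affect only the coefficients. They deduced that a learned model with multiplicative distortion $\bar C_\sigma=o(\sigma^{-1/2})$ still identifies the improving edits, and proposed samplers that apply one such edit per pass.

**Central question.** These samplers may need $H$ passes, as many as an autoregressive model. Moreover, their accuracy condition comes from classifying edits, which might be harder than finding a valid string. We therefore ask:

> **How many passes does a model that knows only orders of magnitude need to reach the support, and how does this number depend on the distortion?**

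**Three regimes.** For uniform diffusion, the worst case over supports is as follows. Tildes hide logarithmic factors in $H$ and $K$.

| Distortion allowed as $\sigma\to0$ | Passes needed to produce a valid string |
|---|---|
| $o(\sigma^{-1/2})$ | $\widetilde\Theta(\sqrt H)$ |
| from $O(\sigma^{-1/2})$ up to $o(\sigma^{-1})$ | $\widetilde\Theta(HK)$ |
| $O(\sigma^{-1})$ | no number suffices |

The lower bound in the first row assumes $K\ge H^5$. All other bounds hold for every $K\ge2$. Two conclusions follow.

1. **The exponent $1/2$ governs speed, and the exponent $1$ governs feasibility.** Fast generation requires telling improving edits from neutral ones. Slow generation only requires telling them from worsening ones.
2. **Masking is more tolerant but slower.** A masked model produces valid strings under any finite distortion. In the worst case it needs linearly many passes even under bounded distortion.

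**Contributions.** Theorem 2.1 gives a sublinear sampler with no assumption on the support. Theorem 2.2, our main technical result, gives the matching lower bound. Together they determine, over polynomial alphabets and up to logarithms, the query complexity of finding a point of a set from the local values of its Hamming distance function. Theorem 2.3 locates the two thresholds, and Proposition 2.1 treats masking.

**Relation to prior work.** The score expansion and the distortion measure are due to Müller et al. (2026). Our sampler borrows the random-prefix idea that Karp, Upfal and Wigderson (1988) used for search with an independence oracle. Related methods sample from conditional marginals in $\widetilde O(\sqrt H)$ parallel *rounds*, with many queries per round (Anari et al., 2025, improving Anari, Gao and Rubinstein, 2024). We bound the total number of passes, which requires a test for a long prefix that costs a single pass.

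The closest results on total passes are those of Chen and Wang (2026), building on Xun and Price (2026). For sampling from *random codebooks*, they prove $\widetilde\Theta(\sqrt H)$ for uniform diffusion and $\widetilde\Omega(H)$ for masking. Their upper bound uses accurate scores. Ours asks only for validity, but covers every support and coarse scores. Their lower bounds, like the round lower bounds of Kou and Wang (2026), let an oracle that is accurate on average suppress information. A pointwise bound $o(\sigma^{-1/2})$ forbids suppressing any improving edit, so Theorem 2.2 must build the concealment into the support itself. Its proof uses the standard technique of gradually disclosing a random instance, as in Karp, Upfal and Wigderson (1988) and Kou and Wang (2026).

## 2 Pass Complexity of Support Recovery

### 2.1 Recap of Scores and Distortion

**General setup.** Let $p_{\rm data}$ be a distribution on $[K]^H$, where $H,K\ge2$. Let $D$ be its support and $p_{\min}$ its smallest positive mass. Strings in $D$ are *valid*. Write $f(x)=d(x,D)$ for the Hamming distance to $D$.

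An *edit* of $x$ is a pair $e=(h,a)$ with $a\ne x^h$. It produces the string $x^{h\to a}$. We call it improving, neutral or worsening when
$$\Delta(x,e):=f(x^{h\to a})-f(x)$$
equals $-1$, $0$ or $1$. Let $I(x)$ be the set of improving edits.

**Scores.** Let $q_\sigma$ be the law of a data string after each token is resampled uniformly with probability $\sigma\in(0,1)$. The true score is $\bar S_q(e\mid x;\sigma)=q_\sigma(x^{h\to a})/q_\sigma(x)$. With $\lambda=\sigma/(K-(K-1)\sigma)\in[\sigma/K,\sigma]$, we have
$$q_\sigma(x)\ \propto\ \sum_z p_{\rm data}(z)\lambda^{d(x,z)}\in\big[p_{\min}\lambda^{f(x)},\ \lambda^{f(x)}\big].$$
This gives a nonasymptotic form of the expansion of Müller et al.:
$$B^{-1}\sigma^{\Delta(x,e)}\le \bar S_q(e\mid x;\sigma)\le B\,\sigma^{\Delta(x,e)},\qquad B:=K/p_{\min}.\tag{1}$$

**Models and passes.** A *model* is any positive function $\bar S_p(e\mid x;\sigma)$. Its distortion is
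$$\bar C_\sigma:=\max_{x,e}\ \max\{\bar S_p/\bar S_q,\ \bar S_q/\bar S_p\}.$$
A *pass* at $(x,\sigma)$ returns the model's scores for all edits of $x$. Algorithms may be randomized and adaptive, and only passes are counted.

Our upper bounds use one given, sufficiently small noise level. Our lower bounds allow passes at all noise levels. They take $p_{\rm data}$ uniform on $D$, so that $B\le K^{H+1}$ whatever the hidden instance.

### 2.2 Main Results: Two Thresholds for Uniform Diffusion

**Below the first threshold: upper bound.** Suppose $B\bar C_\sigma<\sigma^{-1/2}$. This holds for small $\sigma$ whenever $\bar C_\sigma=o(\sigma^{-1/2})$. By (1), $I(x)$ is then the set of edits with model score above $\sigma^{-1/2}$, which is Corollary 2.1 of Müller et al. One pass therefore reveals $I(x)$.

One pass does not reveal $f(x)$, so after making many edits at once we cannot check directly that they helped. We check instead that the set of improving edits has shrunk. For a set $U$ of edits, write $U_h=\{a:(h,a)\in U\}$.

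> **Algorithm 1 (Bisection sampling).** Start from any $x$. While $U:=I(x)$ is nonempty:
>
> 1. List the positions with $U_h\neq\emptyset$ in uniformly random order $h_1,\dots,h_n$. Independently draw each $a_j$ uniformly from $U_{h_j}$.
> 2. Let $x_j$ be $x$ after the edits $(h_1,a_1),\dots,(h_j,a_j)$. Call $j$ *good* if $I(x_j)\subseteq U$ and $I(x_j)$ has no edit at $h_1,\dots,h_j$. Thus $0$ is good. Declare $n+1$ not good.
> 3. By bisection, find a good $j$ such that $j+1$ is not good. Set $x\leftarrow x_j$.
>
> Return $x$.

Goodness need not be monotone in $j$. The analysis applies to whichever boundary the bisection finds.

**Theorem 2.1 (Sublinear generation).** *Suppose $B\bar C_\sigma<\sigma^{-1/2}$. For every support and every starting string, Algorithm 1 returns a valid string, using $O(\sqrt{H\log K}\,\log H)$ passes in expectation.*

**Below the first threshold: lower bound.** A pass returns $H(K-1)$ numbers, and it is informative however far $x$ is from $D$. Nevertheless, the square root is necessary.

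**Theorem 2.2 (The square root is optimal).** *There is an absolute constant $c_0>0$ with the following property. For all large $H$ and all $K\ge H^5$, there is a random nonempty $D\subseteq[K]^H$ on which every algorithm making at most*
$$c_0\sqrt H/\log^{3/2}H$$
*passes returns a valid string with probability $o(1)$ as $H\to\infty$. This holds even if a pass at $x$ returns $f(y)$ for every $y$ with $d(x,y)\le1$. In particular, it holds for the model $\bar S_p=\sigma^{\Delta}$, whose distortion is at most $B$ at every noise level.*

A polynomial lower bound persists over any vocabulary.

**Corollary 2.1 (Small vocabularies).** *For every $K\ge2$, Theorem 2.2 holds with its pass bound replaced by $\Omega(H^{1/12}/\log^{3/2}H)$.*

*Proof.* Let $H_0$ be the largest power of two with $H_0^6\le H$. Put $K_0=H_0^5$ and identify $[K_0]$ with $\mathbb F_2^{\log_2K_0}$. Define $\psi:[K]^H\to[K_0]^{H_0}$ as follows. Reduce tokens modulo 2, cut the first $H_0K_0$ bits into $H_0$ blocks $(y_v)_{v\in[K_0]}$, and replace each block by its Hamming-code syndrome $\sum_v y_vv$.

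An edit of $x$ changes at most one symbol of $\psi(x)$. Conversely, every edit of $\psi(x)$ is realized by one edit of $x$. Hence $d(x,\psi^{-1}(D))=d(\psi(x),D)$. A pass for $\psi^{-1}(D)$ can thus be simulated by one pass for $D$, and Theorem 2.2 applies at length $H_0$. ∎

**Beyond the first threshold.** Neutral edits can now look like improving ones. This destroys the speedup, but a random walk still reaches $D$.

**Theorem 2.3 (Slow generation, then none).** *Let $V=1+H(K-1)$.*

*(a) If $B\bar C_\sigma<\sigma^{-1}$, then $\lceil H(K-1)\ln(H/\varepsilon)\rceil$ passes suffice to return a valid string with probability at least $1-\varepsilon$.*

*(b) There are a random support and a model with $\bar C_\sigma\le B\sigma^{-1/2}$ for all $\sigma$ on which every algorithm making $Q$ passes succeeds with probability at most $(Q+1)(1+\ln V)/V$.*

*(c) There are a random support and a model with $\bar C_\sigma\le B\sigma^{-1}$ for all $\sigma$ on which every algorithm succeeds with probability at most $K^{-H}$.*

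Each transition in the table therefore occurs exactly when $o(\cdot)$ is replaced by $O(\cdot)$. The three theorems are proved in Appendix A.

### 2.3 Implication: Masking Is More Tolerant but Slower

Call a partially masked string $x$ *consistent* if some valid string extends it. Under masking, the true score of filling position $h$ with $a$ is
$$\frac{1-\sigma}{\sigma}\ \Pr_{z\sim p_{\rm data}}[z^h=a\mid z\text{ extends }x].$$
The forward process never produces inconsistent strings, and the score is undefined there. We therefore measure distortion on consistent strings only, allowing zero scores with the convention $0/0=1$. The lower bound below is an elementary analogue, for validity, of the hidden-window argument of Chen and Wang (2026).

**Proposition 2.1 (Masking is linear).** *For a masked model with finite distortion, $H$ passes always suffice. For every $K\ge2$, there are a random support and a masked model with $\bar C_\sigma\le B$ on which every algorithm making $Q$ passes succeeds with probability at most $(2Q+1)/(H+1)$.*

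*Proof.* Finite distortion preserves zeros. Filling one position per pass with a token of positive score therefore keeps the string consistent.

For the lower bound, draw $k$ uniformly from $\{0,\dots,H\}$ and let $D$ consist of the strings with exactly $k$ ones. On consistent strings, the model returns $(1-\sigma)/\sigma$ where the true score is positive and $0$ elsewhere. On inconsistent strings, it returns $(1-\sigma)/\sigma$ for every unmasking.

A query showing $j$ ones and $l$ other tokens receives this constant table unless $k\in\{j,H-l\}$. Fix the algorithm's randomness and run it on constant tables. This run differs from the true one for at most $2Q$ values of $k$, and its output is valid for at most one further value. ∎

## 3 Limitations and Future Directions

Our results concern validity. The output need not resemble a draw from $p_{\rm data}$, and it need not be a nearest valid string. We assume a distortion bound at every string. Since $B$ can be exponential in $H$, the guaranteed noise level can be very small, and we have not tested Algorithm 1 on trained models.

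Several questions remain. For constant $K$, the exponent in the first regime is only located between $1/12$ and $1/2$. Theorem 2.2 counts passes rather than rounds of large batches, and it does not cover models that also report exact frequency coefficients. Finally, the model in Theorem 2.3(b) is not the score of any distribution. Requiring the model to be one might lower the cost between the two thresholds.

# Appendix

## A Deferred Proofs for Section 2

### A.1 Proof of Theorem 2.1

The proof rests on a nesting property of improving edits.

**Lemma A.1.** *We have $|I(x)|\ge f(x)$, and $I(x)=\emptyset$ exactly when $x\in D$. If $(h,a)\in I(x)$, then $I(x^{h\to a})$ is contained in $I(x)$ and has no edit at $h$.*

*Proof.* If $z$ is a nearest valid string to $x$, then every edit $(h,z^h)$ with $z^h\ne x^h$ is improving. No edit of a valid string is improving. This proves the first sentence.

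Now let $(h,a)\in I(x)$, and let $z$ be a nearest valid string to $y=x^{h\to a}$. Then $d(x,z)\ge f(x)=d(y,z)+1$. This forces $z^h=a$ and $d(x,z)=f(x)$. So the improving edits of any string are exactly those that copy a token from one of its nearest valid strings. Also, every nearest valid string to $y$ is nearest to $x$ and agrees with $y$ at $h$. These two facts give the second sentence. ∎

*Proof of Theorem 2.1.* Consider one iteration and write $e_j=(h_j,a_j)$. By Lemma A.1, if $j<n$ is good and $e_{j+1}\in I(x_j)$, then $j+1$ is good. In particular, the selected index is at least 1. The number of positions occurring in $U$ therefore decreases, so the algorithm terminates, and its output is valid.

Put $\ell=1+\ln K$ and
$$\Phi(U)=\sum_{h:\,U_h\ne\emptyset}\big(\ell+\ln|U_h|\big)\le2\ell n.$$
For good $j$, define
$$\kappa_j=\sum_{h:\,U_h\neq\emptyset}\Big(1-\frac{|I(x_j)_h|}{|U_h|}\Big).$$
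A position that disappears lowers $\Phi$ by at least $\ell\geq1$. For the other positions, use $\ln(1/t)\ge1-t$. This gives
$$\Phi(U)-\Phi(I(x_j))\ge\max\{\ell j,\kappa_j\}.$$
Condition on $e_1,\dots,e_j$, where $j<n$ is good. Then
$$\Pr[e_{j+1}\notin I(x_j)]=\frac{\kappa_j-j}{n-j}\le\frac{\kappa_j}{n}.$$

Let $w=\sqrt{\ell n/2}$. If the selected index is $n$, the algorithm stops. Suppose that it does not stop and that $\Phi$ drops by at most $w$. Then some good $j<n$ satisfies
$$1\le j\le w/\ell,\qquad \kappa_j\le w,\qquad e_{j+1}\notin I(x_j).$$
By a union bound over $j$, this has probability at most $(w/\ell)(w/n)=1/2$.

Since $w\ge\frac12\sqrt{\Phi(U)}$, each iteration has conditional probability at least $1/2$ of either stopping or lowering $\sqrt\Phi$ by at least $1/4$. Initially $\Phi\le2\ell H$, so the expected number of iterations is at most $8\sqrt{2\ell H}+2$. Each uses $O(\log H)$ passes. ∎

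### A.2 Proof of Theorem 2.2

**Overview.** We color position–token pairs at random and ask a valid string to contain every color of a hidden *class*. If $m$ colors are unknown, a query can use only about $\sqrt m$ of them before repeating colors. Such queries need about $\sqrt m$ passes to find them all. A query with many repeats, however, would reveal many colors at once.

To prevent this, we add valid strings that *exit* the class. They accept repeated colors, but ask for all colors of a later class. For a query with many repeats, these strings are the nearest ones, and they hide the individual colors of the earlier class.

Each exit concedes a distance of order $m$, so this alone gives $\min\{\sqrt m,H/m\}\le H^{1/3}$. To reach the exponent $1/2$, we split each class into *tiers* of increasingly rare and numerous colors. Higher tiers have longer exits, which only become usable after correspondingly many passes.

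**Parameters.** Throughout, $H$ is large. Let $c=\lceil300\ln H\rceil$, let $N$ be the largest power of two with $100c^3N^2\le H$, and let $M=8c^3N$. Then $12.5MN\le H<50MN$.

Set $k_1=\log_2N$ and $k_{i+1}=\lfloor k_i/2\rfloor$. Let $L$ be the first index with $k_{L+1}=0$. The numbers $t_i=N2^{-k_i}$ satisfy
$$t_1=1,\quad t_{L+1}=N,\quad 2t_i\le t_{i+1}\le\sqrt{2Nt_i},\quad \prod_{i\le L}\frac N{t_i}\le N^2,\quad L\le\log_2\log_2H.\tag{2}$$
For $i\le L$, define
$$m_i=Mt_i,\qquad s_i=2\big\lceil\tfrac12\sqrt{cm_i}\big\rceil,\qquad b_i=6m_i+2i-\sum_{l<i}m_l,\qquad\theta_i=\frac{m_i}{8H}.$$
Using (2), $\sum_{l<i}m_l<m_i$ and $s_i\le2\sqrt{cm_i}$, we obtain
$$5m_i\le b_i\le7m_i,\qquad s_it_{i+1}\le\frac{m_i}{c},\qquad\frac{t_i}{400N}\le\theta_i\le\frac1{200}.\tag{3}$$

**Colors.** There are disjoint classes of colors $\tau=0,\dots,N$. Class $\tau$ has $r_\tau=6M(2N-\tau)$ colors. They are split into tiers $1,\dots,L$ of sizes $m_1,\dots,m_L$, and a tier $L+1$ holding the remaining colors, of which there are at least $5MN$.

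Put $\pi_1=H^{-2}$ and $\pi_{i+1}=\theta_i\pi_i$. Color the pairs $(h,a)\in[H]\times[K]$ independently. Tier $i$ of each class has total probability $\pi_i$, shared equally among its colors. With the remaining probability, which exceeds $1/2$, the pair is left blank.

Call the coloring *complete* if every color occurs at every position. By (2) and (3), each color has probability at least
$$\pi_{L+1}/H\ \ge\ H^{-3}400^{-L}N^{-2}\ \ge\ H^{-4}(\log_2H)^{-9}.$$
There are at most $H^2$ colors and $K\ge H^5$, so the coloring is complete with probability $1-o(1)$.

**The support.** We view a string $x$ as its $H$ pairs $(h,x^h)$, and let $u_g(x)$ count those of color $g$. A *demand* is a vector $\mu$ of nonnegative integers indexed by colors. A string $z$ meets it if $u_g(z)\ge\mu_g$ for all $g$.

A *route* $\rho$ is a sequence $0=\tau_0<\dots<\tau_k\le N$, with $k\geq0$, such that $\tau_{l+1}=\tau_l+t_{j_l}$ for some $j_l\in[L]$. We say that it takes exit $j_l$ from class $\tau_l$ and ends in class $\tau_k$. Its demands are all vectors of the following form.

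- In class $\tau_k$, every color has demand 1.
- In class $\tau_l$ with $l<k$, every color of a tier below $j_l$ has demand 1. The other colors have demands in $\{0,\dots,c\}$ that sum to $b_{j_l}$.
- All other classes have demand 0.

Let $D_\rho$ be the set of strings meeting some demand of $\rho$, and let $D=\bigcup_\rho D_\rho$. With all sums taken over colors of class $\tau$, define
$$R_\tau=\sum_g\min(1,u_g),\qquad E_{\tau,j}=\sum_{{\rm tier}(g)<j}\min(1,u_g)+\min\Big(b_j,\sum_{{\rm tier}(g)\ge j}\min(c,u_g)\Big).$$
The *gain* of a route is
$$G_\rho=\sum_{l<k}\big(E_{\tau_l,j_l}-2j_l\big)+R_{\tau_k}.$$

**Lemma A.2 (Distance formula).** *For a complete coloring, $D_\rho$ is nonempty and $d(x,D_\rho)=r_0-G_\rho(x)$. Hence one edit changes $G_\rho$ by at most 1, and $f=r_0-\max_\rho G_\rho$.*

*Proof.* Demands exist because tier $L+1$ has at least $5MN\ge b_j$ colors. Since $j\le t_j$, every demand of $\rho$ has total
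$$|\mu|=\sum_{l<k}(6Mt_{j_l}+2j_l)+r_{\tau_k}=r_0+2\sum_{l<k}j_l\le12MN+2N\le H.$$
The distance from $x$ to the strings meeting $\mu$ is $|\mu|-\sum_g\min(\mu_g,u_g(x))$. Indeed, an edit raises this sum by at most 1. Conversely, keep $\min(\mu_g,u_g(x))$ positions of each color $g$. As $|\mu|\le H$, enough other positions remain to supply the missing colors, and completeness lets us do so.

It remains to maximize the sum over $\mu$, which can be done class by class. Among vectors with entries in $\{0,\dots,c\}$ and total $b_j$, the maximum of $\sum_g\min(\mu_g,u_g)$ is $\min(b_j,\sum_g\min(c,u_g))$. To attain it, start from $\mu_g=\min(c,u_g)$ and either only lower or only raise entries until the total is $b_j$. ∎

**A simulated interaction.** Fix the algorithm's randomness, and treat its output as one more query. We answer its queries $x_1,\dots,x_{N-1}$ from partial information about the coloring. To *disclose* a color or a class means to name it and reveal the set of all its pairs. Initially, class 0 is disclosed.

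At step $n$, the classes $\tau<n$ are *open*. The *phase* of an open class is the index $i\le L$ with $t_i\le n-\tau<t_{i+1}$. The query $x_n$ is determined by the earlier answers, and the step has three parts.

1. In each open class of phase $i$, disclose every color of every tier below $i$. The pairs of $x_n$ in this class whose colors are still undisclosed are *fresh*. Order them by position. The class is *crowded* if it has at least $s_i$ fresh pairs.
2. In each open class of phase $i$, disclose the colors of the first $s_i$ fresh pairs, or of all of them if there are fewer. Also disclose class $n$.
3. Call a route *visible* if it ends in class $n$ or in an uncrowded open class. For every $y$ with $d(x_n,y)\le1$, answer
$$\hat f(y)=r_0-\max_{\rho\text{ visible}}\hat G_\rho(y).$$
Here $\hat G_\rho$ is computed like $G_\rho$, but as if the pairs of $y$ with undisclosed colors all had distinct colors.

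Visible routes exist because $t_1=1$. A visible route takes exit $j$ from a class only if $j$ is at most its phase, so all undisclosed colors of that class lie in tiers $\ge j$. The answers therefore depend only on disclosed information. If they ever become inconsistent, let the algorithm continue in any fixed way.

In a class of phase $i$, colors of tiers $\ge i$ have been disclosed only in part 2. By (3), their number is at most
$$(n-\tau)s_i\le m_i/c.\tag{4}$$

**Lemma A.3 (Typical queries).** *With probability $1-o(1)$, the following hold at every step $n<N$ and in every open class, where $i$ denotes its phase.*

- *(T1) No pair of $x_n$ lies in a class $\ge n$.*
- *(T2) At most $m_i$ fresh pairs lie in tiers above $i$.*
- *(T3) Each color occurs fewer than $c$ times among the first $8m_i$ fresh pairs, or among all of them if there are fewer.*
- *(T4) If the class is crowded, its first $s_i$ fresh pairs have at most $s_i-2L-2$ distinct colors.*

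*Proof.* Condition on the history through part 1 of step $n$, which fixes $x_n$. Each disclosure specifies, for every pair, whether its color lies in a certain set. The history is thus a product event. The colors remain independent, each following its prior restricted to the possibilities left for it.

A pair outside the open classes lies in a class $\ge n$ with probability at most $2N\pi_1/(1/2)=4N/H^2$. So (T1) fails at this step with probability at most $4N/H$.

Fix an open class of phase $i$. Its fresh pairs have independent, identically distributed colors. By (3) and (4), the prior mass of its undisclosed colors lies between $\pi_i/2$ and $2\pi_i$. Colors of higher tiers are less likely than those of tier $i$. Hence, for a fresh pair:

- every color has probability at most $2/m_i$;
- every undisclosed color of tier $i$ has probability at least $1/(2m_i)$;
- the tiers above $i$ have total probability at most $4\theta_i=m_i/(2H)\le1/50$.

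The count in (T2) has mean at most $m_i/2$. By Chernoff's bound, (T2) fails with probability at most $e^{-m_i/6}$. A union bound over colors shows that (T3) fails with probability at most
$$H\binom{8m_i}{c}\Big(\frac2{m_i}\Big)^c\le H\Big(\frac{16e}{c}\Big)^c\le He^{-c}.$$

For (T4), put $s=s_i\ge c^2$ and expose the first $s/2$ fresh colors. Except with probability $e^{-\Omega(s)}$, at most $s/8$ of them lie above tier $i$. If they already contain $2L+2$ repeats, we are done. Otherwise they include at least $3s/8-2L-2\ge s/4$ distinct colors of tier $i$. Each of the next $s/2$ pairs independently has one of these colors with probability at least $s/(8m_i)$. The expected number of such repeats is at least $s^2/(16m_i)\ge c/16$. By Chernoff's bound, there are at least $c/32\ge2L+2$ of them, except with probability $e^{-c/128}\le H^{-2}$.

Summing over steps and classes, the failure probability is at most $4N^2/H+O(N^2/H^2)=o(1)$. ∎

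**Lemma A.4 (The simulation is exact).** *Suppose the coloring is complete and (T1)–(T4) hold at step $n$. Then $x_n\notin D$, and $\hat f(y)=f(y)$ whenever $d(x_n,y)\le1$.*

*Proof.* Write $x=x_n$. For an open class $\tau$ of phase $i$, define the following sums over its colors, evaluated at $x$:
$$\Lambda=\sum_{{\rm tier}<i}\min(1,u_g),\qquad A=\sum_{{\rm tier}\ge i}\min(1,u_g),\qquad W=\sum_{{\rm tier}\ge i}\min(c,u_g),$$
$$W'=\sum_{{\rm tier}=i}\min(1,u_g)+\sum_{{\rm tier}>i}\min(c,u_g).$$
Then $A\le W'\le W$. Tier $i$ contributes at most $m_i$ to $W'$. The colors of higher tiers disclosed before this step contribute at most $c\cdot m_i/c$, by (4). The remaining colors contribute at most $m_i$, by (T2). Thus
$$A\le W'\le3m_i.\tag{5}$$

**The query is invalid.** A string of $D_\rho$ has $R_\tau=r_\tau\ge6MN$ in the last class $\tau$ of $\rho$. But $R_\tau(x)=0$ for $\tau\ge n$ by (T1), and $R_\tau(x)=\Lambda+A\le4m_i\le2MN$ for open $\tau$.

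**Invisible routes do not matter.** We show that each invisible route $\rho$ has gain at $x$ at least 2 below that of some other route.

*Case 1: $\rho$ ends beyond class $n$.* It takes an exit $j$ from a class $\tau$ with $\tau\le n<\tau+t_j$. By (T1), everything after this exit contributes at most 0 to the gain.

If $\tau=n$, then $E_{\tau,j}(x)=R_\tau(x)=0$. Ending the route at $\tau$ raises the gain by at least $2j\ge2$.

If $\tau<n$ has phase $i$, then $j>i$. By (3) and (5),
$$E_{\tau,j}(x)\le\Lambda+W'\le\Lambda+\min(b_i,W)=E_{\tau,i}(x).$$
Taking exit $i$ instead and ending in class $\tau+t_i\le n$ raises the gain by at least $2(j-i)\ge2$.

*Case 2: $\rho$ ends in a crowded class $\tau$ of phase $i$.* The first $s_i\le 8m_i$ fresh pairs contain at least $2L+2$ repeats by (T4), and each color occurs fewer than $c$ times among them by (T3). Hence $W\ge A+2L+2$. Also $b_i\ge5m_i\ge A+2L+2$ by (5). Therefore
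$$E_{\tau,i}(x)-2i\ \ge\ \Lambda+A+2L+2-2i\ \ge\ R_\tau(x)+2.$$
Extending $\rho$ by exit $i$ raises the gain by at least 2.

It follows that a route $\rho^*$ of maximum gain at $x$ is visible, and that it beats every invisible route by at least 2. One edit changes each gain by at most 1, so $\rho^*$ is still at least as good as every invisible route at $y$. Thus
$$f(y)=r_0-\max_{\rho\text{ visible}}G_\rho(y).$$

**Visible routes are evaluated correctly.** In the last class of a visible route, $x$ has no pair whose color is undisclosed after part 2. So $y$ has at most one, and $R_\tau(y)$ is computed correctly.

Now consider an exit $j$ of a visible route, from a class $\tau$ of phase $i\ge j$. If $x$ has at most $8m_i$ fresh pairs there, then (T3) gives $u_g(y)\le c$ for every undisclosed color $g$. Treating the pairs of these colors as distinctly colored leaves $\sum_{{\rm tier}\ge j}\min(c,u_g(y))$ unchanged.

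If $x$ has more than $8m_i$ fresh pairs there, then (T3) gives
$$\sum_{{\rm tier}\ge j}\min(c,u_g(y))\ge8m_i-1\ge b_j.$$
Treating pairs as distinctly colored can only increase this sum, so both computations truncate it to $b_j$. In either case $E_{\tau,j}(y)$ is computed correctly. Hence $\hat G_\rho(y)=G_\rho(y)$ for every visible route. ∎

*Proof of Theorem 2.2.* Draw $D$ from the construction, conditioned on the coloring being complete. This event has probability $1-o(1)$, so Lemma A.3 remains true under the conditioning.

Consider an algorithm making at most $N-2$ passes. On the event of Lemma A.3, Lemma A.4 and induction on $n$ show that the real and simulated interactions coincide. They also show that none of the algorithm's strings, including its output, is valid. Averaging over the algorithm's randomness gives success probability $o(1)$. Finally,
$$N>\sqrt{H/(400c^3)}=\Omega\big(\sqrt H/\log^{3/2}H\big).$$
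The scores $\sigma^\Delta$ can be computed from the answers, and their distortion is at most $B$ by (1). ∎

### A.3 Proof of Theorem 2.3

**(a)** By (1), improving edits have model score above 1, and worsening edits have model score below 1. In each pass, propose a uniformly random edit and accept it if its score exceeds 1. The distance never increases. By Lemma A.1, it decreases with probability at least $f(x)/(V-1)$. After $Q$ passes,
$$\Pr[x\notin D]\le\mathbb E f(x)\le H\Big(1-\frac1{V-1}\Big)^Q.$$
This is at most $\varepsilon$ for the stated number of passes.

**(b)** We use the standard construction of a small dominating set (Alon and Spencer, 2016). Select each string independently with probability $\ln V/V$, and then add every string with no selected string within distance 1. The expected density is at most $\eta=(1+\ln V)/V$. So there is a set $D_0$ of density at most $\eta$ with $d(x,D_0)\le1$ for all $x$. Let $D$ be a uniformly random translate of $D_0$ in $\mathbb Z_K^H$.

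Edits of invalid strings have $\Delta\in\{-1,0\}$, and we give them all the score $\sigma^{-1/2}$. Edits of valid strings have $\Delta\in\{0,1\}$, and we give them all the score $\sigma^{1/2}$. By (1), $\bar C_\sigma\le B\sigma^{-1/2}$.

Fix the algorithm's randomness and answer every pass as if its string were invalid. This determines $Q$ queries and one output, independently of $D$. Each of these lies in $D$ with probability at most $\eta$. If none does, the real run is the same and fails.

**(c)** The model $\bar S_p\equiv1$ has distortion at most $B\sigma^{-1}$ by (1), and it does not depend on $D$. Take $D$ to be a uniformly random singleton. ∎
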